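\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Sharp bounds for measures strongly log-concave on a subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu=e^{-V}dx$ be a probability measure on $\R^n$ with $\nabla^2V\geq\eta P_E$, where $\eta>0$ and $P_E$ is the orthogonal projector onto a proper subspace $E$. Let $\nu$ be its marginal on $E^\perp$. We prove that the Poincar\'e constants satisfy the sharp inequality $c_P(\mu)^2\leq c_P(\nu)^2+1/\eta$, and give the analogous comparisons for the log-Sobolev constant, the higher eigenvalues and isoperimetry. These comparisons extend to non-convex potentials whose Hessian is bounded below by a constant matrix. Under the original assumption, we also show that the concentration function of $\mu$ at distance $r$ is at most $e^{-(1-o(1))u}$ as $u=\min(2r/c_P(\nu),\eta r^2/2)$ tends to infinity, uniformly in the dimension. This exponent is optimal. It removes the logarithmic factor from a theorem of Bizeul.
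\end{abstract}

\section{Introduction}

Consider a probability measure $d\mu(x)=e^{-V(x)}dx$, where $V:\R^n\to\R\cup\{+\infty\}$. For a symmetric matrix $H$, we write $\nabla^2V\geq H$ when $V(x)-\frac12x\cdot Hx$ is convex; no smoothness is required. The Poincar\'e and log-Sobolev constants of $\mu$ are the least $c_P(\mu),c_{LS}(\mu)\in[0,\infty]$ such that
$$\Var_\mu(f)\leq c_P(\mu)^2\int|\nabla f|^2d\mu,\qquad \Ent_\mu(f^2)\leq 2c_{LS}(\mu)^2\int|\nabla f|^2d\mu$$
for all bounded Lipschitz $f$. For $j\geq1$, the $j$-th min-max eigenvalue is
$$\lambda_j(\mu)=\inf_{\mathcal F}\ \sup_{f\in\mathcal F\setminus\{0\}}\frac{\int|\nabla f|^2d\mu}{\int f^2d\mu},$$
where $\mathcal F$ ranges over the $j$-dimensional subspaces of $L^2(\mu)$ made of bounded Lipschitz functions of mean zero. Thus $\lambda_1=c_P^{-2}$. For a measure with a density on a subspace, these quantities are computed in that subspace. We put $A_r=\{x:\ d(x,A)\leq r\}$ and denote by $\alpha_\mu(r)=\sup\{\mu(A_r^c):\ \mu(A)=1/2\}$ the concentration function.

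It is convenient to express isoperimetric inequalities by comparison with the line. We call a real random variable $\xi$ an \emph{isoperimetric model} for $\mu$ if, for all Borel sets $A$, all $a\in\R$ and all $r>0$,
\begin{equation}\label{eq:model}
\mu(A)>\PP(\xi\leq a)\quad\Longrightarrow\quad\mu(A_r)\geq\PP(\xi\leq a+r).
\end{equation}
Throughout, $G$ is a standard real Gaussian variable, independent of the other variables present, and $\Phi$ is its distribution function. The letters $c,C$ and the sign $\lesssim$ refer to positive universal constants. If $\nabla^2V\geq\eta I$ with $\eta>0$, then $c_P(\mu)^2\leq c_{LS}(\mu)^2\leq1/\eta$ by Bakry and \'Emery \cite{BE}, and $G/\sqrt\eta$ is an isoperimetric model for $\mu$ by Bakry and Ledoux \cite{BakL}.

Bizeul \cite{Biz} studied the degenerate condition
\begin{equation}\label{eq:hyp}
\nabla^2V\geq\eta P_E,
\end{equation}
where $\eta>0$ and $P_E$ is the orthogonal projector onto a subspace $E$ of codimension $k\geq1$. Let $\nu$ be the marginal of $\mu$ on $E^\perp$, let $Q$ be the covariance matrix of $\nu$, and set $\sigma=\|Q\|_{op}^{1/2}$. Let $\Psi_k$ be the supremum of $c_P$ over isotropic log-concave measures on $\R^k$, and write $\ell_k=\max(\log k,1)$. By running Eldan's stochastic localization \cite{Eld} in the directions of $E^\perp$, he proved that
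\begin{align}
c_P(\mu)&\lesssim\max\left(\eta^{-1/2},\ \sigma\Psi_k\sqrt{\ell_k}\right),\label{eq:biz1}\\
\alpha_\mu(r)&\lesssim\exp\left(-c\min\left(\frac r\sigma,\ \eta r^2,\ \frac{r^2}{\sigma^2\Psi_k^2\ell_k}\right)\right).\label{eq:biz2}
\end{align}

The conjecture of Kannan, Lov\'asz and Simonovits \cite{KLS}, namely
\begin{equation}\label{eq:KLS}
\sup_k\Psi_k<\infty,
\end{equation}
has since been proved, in preprints of October 2026. We refer to Bizeul, Klartag and Lehec \cite[Theorem 1.1]{BKL}, who build on a criterion of Song and Zhang; other proofs are due to Song and Zhang and to Balasubramanian and Kasiviswanathan \cite{BK}. Under \eqref{eq:hyp} the covariance of $\mu$ has norm at most $\sigma^2+1/\eta$, so \eqref{eq:KLS} improves \eqref{eq:biz1} to $c_P(\mu)^2\lesssim\sigma^2+1/\eta$. Similarly, the log-Sobolev inequality for subgaussian log-concave measures announced in \cite{OAI} gives $c_{LS}(\mu)^2\lesssim c_{LS}(\nu)^2+1/\eta$. Because of the implicit constants, neither bound tends to the Bakry--\'Emery bound as $\nu$ shrinks to a point. As for \eqref{eq:biz2}, inserting \eqref{eq:KLS} leaves the factor $\ell_k$, while the Poincar\'e inequality for $\mu$ gives only the exponent $c\min(r/\sigma,r\sqrt\eta)$.

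Here we compare $\mu$ directly with $\nu$. This eliminates the dimension and yields the best constants. The proof uses no estimate on $\Psi_k$.

\begin{theorem}\label{thm:main}
Let $d\mu=e^{-V}dx$ be a probability measure on $\R^n$ satisfying \eqref{eq:hyp}, and let $\nu$ be its marginal on $E^\perp$.
\begin{enumerate}[(i)]
\item We have
$$c_P(\nu)^2\leq c_P(\mu)^2\leq c_P(\nu)^2+\frac1\eta.$$
The same inequalities hold with $c_{LS}^2$, or with $1/\lambda_j$ for any $j\geq1$, in place of $c_P^2$.
\item If $\xi$ is an isoperimetric model for $\nu$, then $\xi+G/\sqrt\eta$ is an isoperimetric model for $\mu$.
\item Let $u>0$, and let $A,B$ be Borel sets such that $\mu(A)\geq1/2$ and
\begin{equation}\label{eq:sep}
\frac{2}{c_P(\nu)}|P_{E^\perp}x|+\frac\eta2|P_Ex|^2\geq u\qquad\text{for all }x\in B-A.
\end{equation}
Then $\mu(B)\leq(4/\eps)^{2/\eps}e^{-(1-\eps)u}$ for every $\eps\in(0,1)$. In particular, for all $r>0$,
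\begin{equation}\label{eq:sharpconc}
\alpha_\mu(r)\leq\left(\frac4\eps\right)^{2/\eps}\exp\left(-(1-\eps)\min\left(\frac{2r}{c_P(\nu)},\ \frac{\eta r^2}{2}\right)\right).
\end{equation}
\end{enumerate}
\end{theorem}

In terms of the parameters of \cite{Biz}, we obtain the following.

\begin{coro}\label{coro}
There is a universal constant $c>0$ such that, under \eqref{eq:hyp}, $c_P(\mu)^2\leq\Psi_k^2\sigma^2+1/\eta$ and, for all $r>0$,
\begin{equation}\label{eq:twolevel}
\alpha_\mu(r)\leq\frac43\exp\left(-\min\left(\frac{cr}{\Psi_k\sigma},\ \frac{\eta r^2}2\right)\right).
\end{equation}
Moreover, if $\delta=c^{-1}\Psi_k\sigma(\eta r+\sqrt\eta)<1$, then
\begin{equation}\label{eq:cramer}
\alpha_\mu(r)\leq\frac{1-\Phi(r\sqrt\eta)}{1-\delta^2}.
\end{equation}
\end{coro}

By \eqref{eq:KLS}, the factor $\Psi_k$ can be absorbed in $c$. Then \eqref{eq:twolevel} is \eqref{eq:biz2} without its third term, and with the exact Gaussian constant. For instance, when $\sigma=1$, $\eta=\ell_k^{-1/2}$ and $r=\ell_k^{1/2}$, the exponent is of order $1$ in \eqref{eq:biz2}, of order $\ell_k^{1/4}$ by the Poincar\'e inequality, and of order $\ell_k^{1/2}$ in \eqref{eq:twolevel}. Inequality \eqref{eq:cramer} says more: if $\sigma\sqrt\eta\to0$ and $r=o(1/(\eta\sigma))$, then $\alpha_\mu(r)$ is at most $1+o(1)$ times the concentration function of a Gaussian measure of variance $1/\eta$.

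The upper bounds in \textit{(i)}, and \textit{(ii)}, are instances of a statement in which $V$ need not be convex.

\begin{theorem}\label{thm:general}
Let $X$ have law $d\mu=e^{-V}dx$, where $\nabla^2V\geq H$ for a symmetric matrix $H$ of any signature. Let $T>0$ satisfy $TH\leq I$, and let $\rho$ be the law of $(I-TH)^{1/2}X$. Then
$$c_P(\mu)^2\leq c_P(\rho)^2+T,$$
and the same holds for $c_{LS}^2$ and for each $1/\lambda_j$. If $\xi$ is an isoperimetric model for $\rho$, then $\xi+\sqrt T\,G$ is one for $\mu$.
\end{theorem}

For $H=\eta I$ and $T=1/\eta$, the measure $\rho$ is a Dirac mass and we recover the results of \cite{BE,BakL} quoted above. If $\nabla^2V\geq\eta P_E-\kappa P_{E^\perp}$ with $\kappa\geq0$, the same choice of $T$ gives
\begin{equation}\label{eq:kappa}
c_P(\mu)^2\leq\left(1+\frac\kappa\eta\right)c_P(\nu)^2+\frac1\eta,
\end{equation}
and likewise for $c_{LS}$.

\begin{remark}[Optimality of \textit{(i)}, \textit{(ii)} and \eqref{eq:kappa}]
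Fix $\eta,s>0$ and $\kappa\geq0$. For $0<\theta<\eta^{-1/2}$, put $m^2=(s^{-2}+\kappa)(\eta^{-1}-\theta^2)$. On $\R^2$, with $E$ the $z$-axis, let $\mu$ have density proportional to $e^{-q/2}$, where
$$q(y,z)=\frac{y^2}{s^2}+\frac{(z-my)^2}{\theta^2}.$$
The Cauchy--Schwarz inequality gives
$$z^2\leq\left(\frac{m^2}{s^{-2}+\kappa}+\theta^2\right)(q+\kappa y^2)=\frac{q+\kappa y^2}{\eta},$$
that is, $\nabla^2V\geq\eta P_E-\kappa P_{E^\perp}$. The marginal $\nu$ is Gaussian with variance $s^2$. As $\theta\to0$, the covariance of $\mu$ tends to a matrix of rank one and trace $(1+\kappa/\eta)s^2+1/\eta$. For a Gaussian measure, $c_P^2$ and $c_{LS}^2$ both equal the norm of the covariance. So the bounds on these constants are attained in the limit, for all values of $\eta,\kappa,s$. For $\kappa=0$, half-spaces show the same for \textit{(ii)}, with $\xi$ Gaussian of variance $s^2$. Adding independent Gaussian coordinates gives examples for all $1\leq k\leq n-1$.
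\end{remark}

\begin{remark}[Optimality of \textit{(iii)}]
Let $1\leq k\leq n-1$. Take the product of the Gaussian measure of covariance $\eta^{-1}I$ on $E$ with $k$ copies of the density $s^{-1}e^{-2|t|/s}$. Then $c_P(\nu)=s$, and coordinate half-spaces give $\alpha_\mu(r)\geq\max(\frac12e^{-2r/s},1-\Phi(r\sqrt\eta))$. Set $u=\min(2r/s,\eta r^2/2)$ and choose $\eps=\sqrt{(\log u)/u}$ in \eqref{eq:sharpconc}. We find, for $u\geq2$,
$$\frac{c}{\sqrt u}\,e^{-u}\leq\sup_\mu\alpha_\mu(r)\leq e^{-u+C\sqrt{u\log u}},$$
where $\mu$ ranges over the measures satisfying \eqref{eq:hyp} with $c_P(\nu)\leq s$. The worst-case exponent is thus determined to first order in both regimes, and at the transition between them.
\end{remark}

\begin{remark}[Related work and method]
The two-scale criteria of \cite{GOVW,Lel} (see also \cite{Sri}) deduce a functional inequality for $\mu$ from inequalities for a marginal and for the conditional measures. Their constants involve a bound on the mixed derivatives of $V$, which \eqref{eq:hyp} does not provide.

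To prove Theorem \ref{thm:general}, we join $\rho$ to $\mu$ by a path of linear images of $\mu$, and observe that this path is the flow of marginals of a Langevin diffusion with a time-dependent \emph{convex} potential. Langevin dynamics along dilations of a target measure were proposed for sampling by Chehab and Korba \cite{CK}. Functional inequalities were obtained from Lipschitz images of the Wiener measure, with a different process, by Mikulincer and Shenfeld \cite{MS}. For \textit{(iii)} we use Marton's transportation argument \cite{Mar}, applied at an early time of McCann's displacement interpolation \cite{McC}.
\end{remark}

Two classical facts will be needed. Let $C^1_b$ be the space of bounded $C^1$ functions with bounded gradient. Let $\mathcal G_T$ be the weak closure of the set of measures on $\R^n$ that are images of a standard Gaussian measure, of any finite dimension, under a $\sqrt T$-Lipschitz map.

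\begin{lemma}\label{lem:gauss}
Let $m\in\mathcal G_T$. For all $f\in C^1_b$, all Borel sets $A$ and all $r>0$,
$$\Var_m(f)\leq T\int|\nabla f|^2dm,\qquad\Ent_m(f^2)\leq2T\int|\nabla f|^2dm,\qquad m(A_r)\geq\Phi\left(\Phi^{-1}(m(A))+\frac r{\sqrt T}\right).$$
\end{lemma}

\begin{proof}
For Lipschitz images $m_i$ these follow from the Gaussian Poincar\'e, log-Sobolev and isoperimetric inequalities \cite{Led}. Suppose $m_i\to m$ weakly. The first two inequalities involve only integrals of bounded continuous functions, so they pass to the limit. For the third, let $0<\delta<r$ and $O=\{x:\ d(x,A)<\delta\}$. Since $O$ is open, $A_r$ is closed and $O_{r-\delta}\subset A_r$,
$$m(A_r)\geq\limsup_i m_i(O_{r-\delta})\geq\Phi\left(\Phi^{-1}(m(O))+\frac{r-\delta}{\sqrt T}\right).$$
Use $A\subset O$ and let $\delta\to0$.
\end{proof}

The second fact is due to Bobkov and Ledoux \cite{BobL}.

\begin{lemma}\label{lem:laplace}
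Suppose $0<c_P(\nu)<\infty$. Let $g$ be bounded and $1$-Lipschitz with $\int g\,d\nu=0$. For $0\leq x<1$,
$$\int e^{2xg/c_P(\nu)}d\nu\leq\frac{1+x}{1-x}.$$
\end{lemma}

\begin{proof}
Call the integral $L(x)$. The Poincar\'e inequality for $e^{xg/c_P(\nu)}$ gives $(1-x^2)L(x)\leq L(x/2)^2$. As $g$ has mean zero, $L(x/2^i)^{2^i}\to1$. Iterating, and using $(1-x^2/4^i)^{4^{i-1}}\geq1-x^2/4$ for $i\geq1$, we get
$$L(x)\leq\prod_{i\geq0}(1-x^2/4^i)^{-2^i}\leq(1-x^2)^{-1}(1-x^2/4)^{-4}.$$
Finally, $(1-x^2/4)^{-2}\leq1+x$ on $[0,1]$, since the left side is convex and the inequality holds at both endpoints.
\end{proof}

\section{A diffusion along linear images}

For a Markov kernel $N=(N_x)_{x\in\R^n}$ on $\R^n$, write $Nf(x)=\int f\,dN_x$ and $\rho N=\int N_x\,d\rho(x)$. We call $N$ a \emph{$T$-kernel} if it shares the following three properties with the transition kernel of Brownian motion at time $T$. For all $x,x'\in\R^n$:
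\begin{enumerate}[(a)]
\item there is a coupling $(W,W')$ of $N_x$ and $N_{x'}$ with $|W-W'|\leq|x-x'|$ almost surely;
\item $N_x\in\mathcal G_T$;
\item $Nf(x')\leq\Phi\big(\Phi^{-1}(Nf(x))+|x-x'|/\sqrt T\big)$ for every Borel $f:\R^n\to[0,1]$.
\end{enumerate}
This section is devoted to the following decomposition.

\begin{prop}\label{prop:kernel}
Under the assumptions of Theorem \ref{thm:general}, there is a $T$-kernel $N$ such that $\mu=\rho N$.
\end{prop}

Properties of this kind are familiar for diffusions of non-negative curvature; see \cite{BakL,BGL}, and \cite{CM} for time-dependent generators. We prove the version we need. The argument for (c) is the coupling by change of measure of Arnaudon, Thalmaier and Wang \cite{ATW}.

\begin{lemma}\label{lem:monotone}
Let $b:[0,T]\times\R^n\to\R^n$ be continuous, and Lipschitz in $x$ uniformly in $t$. Assume that
$$(b_t(x)-b_t(x'))\cdot(x-x')\leq0\qquad\text{for all }t,x,x'.$$
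Let $(B_t)$ be a standard Brownian motion in $\R^n$, and let $N_x$ be the law at time $T$ of the solution of
\begin{equation}\label{eq:sde}
dX_t=dB_t+b_t(X_t)\,dt,\qquad X_0=x.
\end{equation}
Then $N$ is a $T$-kernel.
\end{lemma}

\begin{proof}
For each continuous path $\omega$ starting at $0$, the equation $x_t=x+\omega_t+\int_0^tb_s(x_s)ds$ has a unique solution. Its endpoint $\Gamma(x,\omega)=x_T$ is continuous in $\omega$ for the uniform norm, by Gronwall's lemma. Let $w$ be absolutely continuous with $w_0=0$. The difference $\Delta_t$ of the solutions with data $(x',\omega+w)$ and $(x,\omega)$ is absolutely continuous, and the assumption on $b$ gives $\frac d{dt}|\Delta_t|^2\leq2|\Delta_t||\dot w_t|$. Hence
\begin{equation}\label{eq:contraction}
|\Gamma(x',\omega+w)-\Gamma(x,\omega)|\leq|x-x'|+\int_0^T|\dot w_t|\,dt.
\end{equation}
Taking $w=0$ proves (a).

Let $B^{(p)}$ be the piecewise linear interpolation of $B$ on $p$ equal intervals. Its increments are $\sqrt{T/p}\,g_i$, where $g=(g_1,\dots,g_p)$ is a standard Gaussian vector in $\R^{np}$. Since $\sum_i\sqrt{T/p}\,|g_i-g_i'|\leq\sqrt T|g-g'|$, inequality \eqref{eq:contraction} shows that $\Gamma(x,B^{(p)})$ is a $\sqrt T$-Lipschitz function of $g$. It converges almost surely to $X_T$, which proves (b).

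For (c), let $d=|x-x'|>0$. Solve, path by path, the ordinary differential equation
$$\dot\Delta_t=b_t(X_t+\Delta_t)-b_t(X_t)+v_t,\qquad v_t=-\frac dT\frac{\Delta_t}{|\Delta_t|},\qquad\Delta_0=x'-x,$$
until the time $\tau$ at which $\Delta$ reaches $0$. The right side is locally Lipschitz away from $0$, and $\frac d{dt}|\Delta_t|\leq-d/T$. So the solution is well defined and adapted, and $\tau\leq T$. For $t\geq\tau$, set $\Delta_t=0$ and let $v_t$ be a fixed vector of length $d/T$. Then $X+\Delta$ solves \eqref{eq:sde} with starting point $x'$ and driving path $\widetilde B_t=B_t+\int_0^{t\wedge\tau}v_sds$, and it ends at $X_T$. Consider the martingale
$$R_t=\exp\left(-\int_0^tv_s\cdot dB_s-\frac{d^2t}{2T^2}\right).$$
By Girsanov's theorem, $\widetilde B$ is a Brownian motion under $R_\tau\,d\PP$. With $\psi=\E[f(X_T)\mid\mathcal F_\tau]$, where $(\mathcal F_t)$ is the Brownian filtration, optional stopping gives
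$$Nf(x')=\E[R_\tau f(X_T)]=\E[R_\tau\psi]=\E[R_T\psi].$$
Here $0\leq\psi\leq1$ and $\E\psi=Nf(x)$. We may assume that $Nf(x)=\Phi(a)$ with $a$ finite, the other cases being immediate. Since $|v_t|$ is constant, L\'evy's theorem shows that $R_T=e^{s\gamma-s^2/2}$, where $s=d/\sqrt T$ and $\gamma$ is a standard Gaussian variable. Taking expectations in
$$(\psi-\ind_{\gamma\geq-a})\big(R_T-e^{-sa-s^2/2}\big)\leq0$$
gives $\E[R_T\psi]\leq\E[R_T\ind_{\gamma\geq-a}]=\Phi(a+s)$, which is (c).
\end{proof}

We now choose the drift. Let $U(x)=V(x)-\frac12x\cdot Hx$, a convex function. We say that $V$ is \emph{regular} if $U$ is smooth, its derivatives of each order $\geq2$ are bounded, and $\liminf_{|x|\to\infty}V(x)/|x|^2>0$.

\begin{lemma}\label{lem:marginals}
Proposition \ref{prop:kernel} holds when $V$ is regular and $I-TH$ is positive definite.
\end{lemma}

\begin{proof}
For $0\leq t\leq T$, define
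$$M_t=\big(I-(T-t)H\big)^{1/2},\qquad U_t(x)=U(M_t^{-1}x),\qquad b_t=-\frac12\nabla U_t.$$
The matrices $M_t$ are positive definite and commute with $H$. Each $U_t$ is convex, so Lemma \ref{lem:monotone} applies to $b$ and provides a $T$-kernel $N$.

Let $\mu_t=e^{-V_t}dx$ be the law of $M_tX$, where $X\sim\mu$. Thus $\mu_0=\rho$ and $\mu_T=\mu$. We have
$$V_t(x)=U_t(x)+\frac12x\cdot HM_t^{-2}x+\log\det M_t,\qquad\dot M_tM_t^{-1}=\frac12HM_t^{-2}.$$
The velocity field of the path $(\mu_t)$ therefore cancels the quadratic part of the Langevin drift:
\begin{equation}\label{eq:cancel}
\dot M_tM_t^{-1}x-\frac12\nabla V_t(x)=b_t(x).
\end{equation}

Let $f$ be smooth and compactly supported, and let $f_t(x)$ be the expectation of $f(X_T)$ for the diffusion \eqref{eq:sde} started from $x$ at time $t$. The drift is smooth with bounded space derivatives, and the noise is additive. Hence $f_t(x)$ is $C^1$ in $t$ and $C^2$ in $x$, with bounded first and second space derivatives, and it solves the backward Kolmogorov equation $\partial_tf_t+\frac12\Delta f_t+b_t\cdot\nabla f_t=0$ (see \cite[Chapter 5]{Fri}). By \eqref{eq:cancel},
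$$\frac d{dt}\E f_t(M_tX)=\int\left(\partial_tf_t+\nabla f_t\cdot\dot M_tM_t^{-1}x\right)d\mu_t=-\frac12\int\left(\Delta f_t-\nabla V_t\cdot\nabla f_t\right)d\mu_t=0.$$
The differentiation and the integration by parts are justified because the integrands grow at most linearly and $e^{-V_t}$ has Gaussian decay. Comparing $t=0$ with $t=T$ gives $\int Nf\,d\rho=\int f\,d\mu$.
\end{proof}

When $I-TH$ is singular, which is the case in Theorem \ref{thm:main}, the drift may blow up at time $0$. We deal with this, and with regularity, by compactness.

\begin{lemma}\label{lem:compact}
Let $N^i$ be $T_i$-kernels, with $T_i\to T>0$. Suppose that probability measures $\rho_i,\rho,\mu$ satisfy $\rho_i\to\rho$ and $\rho_iN^i\to\mu$ weakly. Then $\mu=\rho N$ for some $T$-kernel $N$.
\end{lemma}

\begin{proof}
Choose $R$ with $\rho_i(|x|\leq R)\geq1/2$ for all $i$. By (a), for every $x$ and every $L>0$,
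$$N^i_x\big(|\cdot|>L+R+|x|\big)\leq2\,(\rho_iN^i)\big(|\cdot|>L\big).$$
So $(N^i_x)_i$ is tight for each $x$. Pass to a subsequence along which it converges for all $x$ in a countable dense set. By (a) again, $N^if$ is $1$-Lipschitz whenever $f$ is bounded and $1$-Lipschitz. It follows that $N^i_x$ converges weakly to a probability measure $N_x$ for every $x$, and that $N^if\to Nf$ boundedly and locally uniformly for such $f$. Thus $N$ is a weakly continuous Markov kernel, and $\rho N=\mu$.

The couplings in (a) form a tight sequence supported in a fixed closed set, so $N$ satisfies (a). Property (b) holds because $\mathcal G_T$ is closed and is the image of $\mathcal G_{T_i}$ under the dilation of ratio $\sqrt{T/T_i}$. The function $(p,s)\mapsto\Phi(\Phi^{-1}(p)+s)$ is continuous on $[0,1]\times\R$. This gives (c) for continuous $f$, and then for Borel $f$ by approximation in $L^1(N_x+N_{x'})$.
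\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
We first show that $\mu$ is a limit, in total variation, of probability measures $\mu^i$ whose potentials are regular and have Hessian at least $H$. After conditioning on a large ball and changing $U$ on a null set, we may assume that $U$ is lower semicontinuous and equals $+\infty$ for $|x|>R$. Consider the Moreau envelopes
$$U^{(\lambda)}(x)=\inf_w\left(U(w)+\frac{|x-w|^2}{2\lambda}\right)\geq\min U+\frac{(|x|-R)_+^2}{2\lambda}.$$
They are convex, have Lipschitz gradient, and increase pointwise to $U$ as $\lambda\downarrow0$. When $1/\lambda>\|H\|_{op}$, the potential $U^{(\lambda)}(x)+\frac12x\cdot Hx$ grows quadratically. By dominated convergence, the corresponding normalized measures tend to $\mu$. Finally, convolve $U^{(\lambda)}$ with an even, smooth probability density of small support. This preserves convexity, makes all derivatives of order $\geq2$ bounded, and changes $U^{(\lambda)}$ by an arbitrarily small amount in the uniform norm. This gives the measures $\mu^i$.

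Now take $0<T_i<T$ with $T_i\to T$. Then $I-T_iH\geq(1-T_i/T)I$ is positive definite. Let $\rho_i$ be the image of $\mu^i$ under $(I-T_iH)^{1/2}$, so that $\rho_i\to\rho$ weakly. Lemma \ref{lem:marginals} gives $T_i$-kernels with $\rho_iN^i=\mu^i$, and Lemma \ref{lem:compact} concludes the proof.
\end{proof}

\section{Control of the displacement}

Part \textit{(iii)} of Theorem \ref{thm:main} requires a second coupling, in which one entropy pays for the displacements along $E$ and along $E^\perp$ together. In this section $\mu$ satisfies \eqref{eq:hyp}. We write $x=y+z$ with $y\in E^\perp$ and $z\in E$, and similarly for random vectors. The marginal $\nu$ is log-concave by Pr\'ekopa's theorem, so $0<c_P(\nu)<\infty$. We denote by $D(W\|\mu)$ the relative entropy of the law of $W$ with respect to $\mu$.

We use the displacement convexity of entropy in the following form (\cite{McC} for $p=2$, and \cite[Proposition 9.3.9]{AGS}). Let $p>1$, and let $(X_0,X_1)$ be a coupling of two compactly supported densities which is optimal for the cost $|x-x'|^p$. Then the density $f_t$ of $(1-t)X_0+tX_1$ is such that $t\mapsto\int f_t\log f_t\,dx$ is convex on $[0,1]$. A linear change of variables shifts this integral by a constant, so $|\cdot|$ may be replaced by any Euclidean norm. We let that norm degenerate, as in the derivation of Knothe's map in \cite{CGS}.

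\begin{lemma}\label{lem:coupling}
Let $A,B$ be compact sets of positive measure. There is a coupling $(X_0,X_1)$ of $\mu(\cdot\mid A)$ and $\mu(\cdot\mid B)$ such that $(Y_0,Y_1)$ is an optimal coupling of its two marginals for the cost $|y-y'|$, and such that $X_t=(1-t)X_0+tX_1$ satisfies, for $0<t<1$,
\begin{equation}\label{eq:dispconv}
D(X_t\|\mu)\leq(1-t)\log\frac1{\mu(A)}+t\log\frac1{\mu(B)}-\frac{\eta\,t(1-t)}2\,\E|Z_1-Z_0|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi_i$ be an optimal coupling of $\mu(\cdot\mid A)$ and $\mu(\cdot\mid B)$ for the cost
$$\left(|y-y'|^2+i^{-2}|z-z'|^2\right)^{(1+1/i)/2}.$$
For a compactly supported density $f$, the relative entropy with respect to $\mu$ equals $\int f\log f+\int Vf$, and neither term is $-\infty$. The first term is convex along the interpolation given by $\pi_i$. For the second, \eqref{eq:hyp} gives
$$V((1-t)x+tx')\leq(1-t)V(x)+tV(x')-\frac{\eta\,t(1-t)}2|z-z'|^2.$$
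Hence \eqref{eq:dispconv} holds for $\pi_i$.

Let $\pi$ be a weak limit point of $(\pi_i)$ on the compact set $A\times B$. Relative entropy is lower semicontinuous, so \eqref{eq:dispconv} holds for $\pi$. The costs converge to $|y-y'|$ uniformly on $A\times B$, so $\pi$ is optimal for this last cost. Every coupling of the laws of $Y_0$ and $Y_1$ lifts to a coupling of $\mu(\cdot\mid A)$ and $\mu(\cdot\mid B)$, by drawing $Z_0$ given $Y_0$ and $Z_1$ given $Y_1$. Therefore $(Y_0,Y_1)$ is optimal as well.
\end{proof}

\begin{lemma}\label{lem:cost}
For the coupling of Lemma \ref{lem:coupling} and every $t\in(0,1)$,
$$(1-t)\,\E\left[\frac2{c_P(\nu)}|Y_1-Y_0|+\frac\eta2|Z_1-Z_0|^2\right]\leq\log\frac1{\mu(B)}+\frac2t\log\frac2{t\mu(A)}.$$
\end{lemma}

\begin{proof}
Put $L=\E|Y_1-Y_0|$. By Kantorovich--Rubinstein duality, there is a $1$-Lipschitz function $g$ on $E^\perp$ with $\E g(Y_1)-\E g(Y_0)=L$. Since $Y_0$ and $Y_1$ are bounded, we may truncate $g$ and add a constant, so that $g$ is bounded and $\int g\,d\nu=0$. We have $\E g(Y_1)-\E g(Y_t)\leq(1-t)L$, and therefore
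$$\E g(Y_t)-\E g(Y_0)\geq tL.$$
Let $\lambda=2(1-t)/c_P(\nu)$. Lemma \ref{lem:laplace} with $x=1-t$ gives $\int e^{\pm\lambda g}d\nu\leq2/t$. Apply the entropy inequality $\E\phi(W)\leq D(W\|\mu)+\log\int e^\phi d\mu$ to $\phi(x)=\pm\lambda g(y)$:
$$\lambda\,\E g(Y_t)\leq D(X_t\|\mu)+\log\frac2t,\qquad-\lambda\,\E g(Y_0)\leq\log\frac1{\mu(A)}+\log\frac2t.$$
Adding these inequalities and using \eqref{eq:dispconv}, we obtain
$$\lambda tL+\frac{\eta\,t(1-t)}2\,\E|Z_1-Z_0|^2\leq t\log\frac1{\mu(B)}+2\log\frac1{\mu(A)}+2\log\frac2t.$$
It remains to divide by $t$.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Write $\mu=\rho N$ as in Proposition \ref{prop:kernel}. The measure $\rho$ has a density on the range $F$ of $I-TH$. (If $F=\{0\}$, it is a Dirac mass, and $c_P$, $c_{LS}$ and $1/\lambda_j$ vanish for $\rho$.) Since $\mu$ has a density, mollification approximates any bounded Lipschitz function by functions in $C^1_b$, uniformly and with gradients converging in $L^2(\mu)$. So it suffices to use test functions $f\in C_b^1$ for $\mu$.

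By (a), for such $f$,
$$|Nf(x')-Nf(x)|\leq|x-x'|\int\sup_{|w'-w|\leq|x-x'|}|\nabla f(w')|\,dN_x(w).$$
Thus $Nf$ is bounded and Lipschitz. Letting $x'\to x$ in $F$, we see that its gradient along $F$ satisfies
\begin{equation}\label{eq:commute}
|\nabla Nf|\leq N|\nabla f|\qquad\rho\text{-almost everywhere}.
\end{equation}

\emph{Eigenvalues and the Poincar\'e constant.} By Lemma \ref{lem:gauss},
$$\Var_\mu(f)=\int\Var_{N_x}(f)\,d\rho(x)+\Var_\rho(Nf)\leq T\int|\nabla f|^2d\mu+\Var_\rho(Nf).$$
If $1/\lambda_j(\mu)\leq T$ there is nothing to prove, so let $T<\Lambda<1/\lambda_j(\mu)$. There is a $j$-dimensional space $\mathcal F\subset C^1_b$ whose non-zero elements satisfy $\Var_\mu(f)>\Lambda\int|\nabla f|^2d\mu$. For these $f$, \eqref{eq:commute} and Jensen's inequality give
$$\Var_\rho(Nf)>(\Lambda-T)\int|\nabla f|^2d\mu\geq(\Lambda-T)\int|\nabla Nf|^2d\rho.$$
In particular $\Var_\rho(Nf)>0$, so the functions $Nf-\int Nf\,d\rho$ with $f\in\mathcal F$ form a $j$-dimensional subspace of $L^2(\rho)$. Hence $1/\lambda_j(\rho)\geq\Lambda-T$. Letting $\Lambda\uparrow1/\lambda_j(\mu)$ proves the claim, and $j=1$ is the statement on $c_P$.

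\emph{The log-Sobolev constant.} Replacing $f$ by $\sqrt{f^2+\eps}$ and letting $\eps\to0$, we may assume that $\inf f>0$. Then $\phi=\sqrt{N(f^2)}$ is bounded and Lipschitz. By \eqref{eq:commute} and Cauchy--Schwarz, $|\nabla\phi|\leq N(f|\nabla f|)/\phi\leq\sqrt{N(|\nabla f|^2)}$. Using Lemma \ref{lem:gauss} again,
$$\Ent_\mu(f^2)=\int\Ent_{N_x}(f^2)\,d\rho(x)+\Ent_\rho(\phi^2)\leq2\left(T+c_{LS}(\rho)^2\right)\int|\nabla f|^2d\mu.$$

\emph{Isoperimetry.} Suppose that $\mu(A)>\PP(\xi+\sqrt T\,G\leq a)$, and let $r>0$. We may assume that $\mu(A)<1$. By (c), if $N_x(A)$ equals $0$ or $1$ at one point, it takes that value everywhere, which is excluded. Hence, again by (c),
$$g(x)=-\sqrt T\,\Phi^{-1}(N_x(A))$$
is finite and $1$-Lipschitz. Let $W\sim\rho$. Integrating the definition of $g$, and the last inequality of Lemma \ref{lem:gauss}, with respect to $\rho$ gives
\begin{equation}\label{eq:reduction}
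\mu(A)=\PP\big(g(W)+\sqrt T\,G\leq0\big),\qquad\mu(A_r)\geq\PP\big(g(W)+\sqrt T\,G\leq r\big).
\end{equation}
To replace $g(W)$ by $\xi$, we use a sign-change argument known from the theory of the dispersive order \cite{LT}. Let $\varphi$ be the density of $\sqrt T\,G$, and set
$$\psi(t)=\rho(g\leq t)-\PP(\xi\leq a+t),\qquad J(s)=\int_\R\psi(t)\varphi(t-s)\,dt.$$
Then $J(s)=\PP(g(W)+\sqrt T\,G\leq s)-\PP(\xi+\sqrt T\,G\leq a+s)$. By \eqref{eq:reduction}, $J(0)>0$, and it suffices to show that $J(r)\geq0$.

We have $\{g\leq t\}_s\subset\{g\leq t+s\}$ for $s>0$. So \eqref{eq:model} for $\rho$ shows that if $\psi(t)>0$, then $\psi\geq0$ on $[t,\infty)$. Let $t_0=\inf\{t:\ \psi(t)>0\}$, which is not $+\infty$ because $J(0)>0$. If $t_0=-\infty$, then $\psi\geq0$ and we are done. Otherwise $\psi\leq0$ to the left of $t_0$ and $\psi\geq0$ to its right. The ratio $w(t)=\varphi(t-r)/\varphi(t)$ is positive and increasing, so
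$$J(r)=\int\psi\,w\,\varphi\,dt\geq w(t_0)\int\psi\,\varphi\,dt=w(t_0)J(0)>0.$$
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:general} with $H=\eta P_E$ and $T=1/\eta$. Then $(I-TH)^{1/2}=P_{E^\perp}$ and $\rho=\nu$. This gives \textit{(ii)} and the upper bounds in \textit{(i)}. The lower bounds follow by taking test functions that depend only on $P_{E^\perp}x$.

For \textit{(iii)}, we may assume that $\mu(B)>0$. Let $A'\subset A$ and $B'\subset B$ be compact sets of positive measure. By \eqref{eq:sep} and Lemma \ref{lem:cost} with $t=\eps$,
$$(1-\eps)u\leq\log\frac1{\mu(B')}+\frac2\eps\log\frac2{\eps\mu(A')}.$$
Inner regularity and $\mu(A)\geq1/2$ give the bound on $\mu(B)$.

Finally, take $B=A_r^c$ and $u=\min(2r/c_P(\nu),\eta r^2/2)$. Every $x=y+z\in B-A$ has $|y|^2+|z|^2\geq r^2$. Distinguishing the cases $|y|\geq r$ and $|y|<r$, we get $|y|/r+|z|^2/r^2\geq1$. This implies \eqref{eq:sep}, and \eqref{eq:sharpconc} follows.
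\end{proof}

\begin{proof}[Proof of Corollary \ref{coro}]
Since $\nu$ is log-concave, $c_P(\nu)\leq\Psi_k\sigma$, and the first claim follows from Theorem \ref{thm:main}\textit{(i)}.

Let $h$ be the Cheeger constant of $\nu$, that is, the largest number such that $\nu^+(S)\geq h\min(\nu(S),1-\nu(S))$ for all Borel sets $S$, where $\nu^+$ is the boundary measure. For log-concave measures, $h\gtrsim1/c_P(\nu)$ by the Buser--Ledoux inequality \cite{Led04}. We choose the universal constant $c$ so that $h\geq4c/(\Psi_k\sigma)$. Let $\zeta$ have density $\frac12e^{-|t|}$. The integrated form of Cheeger's inequality \cite{BH} says that $\zeta/h$ is an isoperimetric model for $\nu$. By Theorem \ref{thm:main}\textit{(ii)}, $\zeta/h+G/\sqrt\eta$ is one for $\mu$. This variable is symmetric and has a positive density, so letting $a\uparrow0$ in \eqref{eq:model} gives
$$\alpha_\mu(r)\leq\PP(s\zeta+G>v),\qquad\text{where }s=\frac{\sqrt\eta}h,\quad v=r\sqrt\eta.$$

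Recall that $\E e^{\theta\zeta}=(1-\theta^2)^{-1}$ for $|\theta|<1$. With $\lambda=\min(v,1/(2s))$, Markov's inequality yields
$$\PP(s\zeta+G>v)\leq\frac{e^{-\lambda v+\lambda^2/2}}{1-\lambda^2s^2}\leq\frac43e^{-\lambda v/2}=\frac43\exp\left(-\min\left(\frac{\eta r^2}2,\ \frac{hr}4\right)\right).$$
This proves \eqref{eq:twolevel}.

The function $\overline\Phi=1-\Phi$ is log-concave, so $\overline\Phi(v-t)\leq\overline\Phi(v)e^{mt}$ for all real $t$, where $m=\Phi'(v)/\overline\Phi(v)$. The standard bound on Mills' ratio gives $m\leq v+1$, and hence $sm\leq(\eta r+\sqrt\eta)/h\leq\delta$. If $\delta<1$, then
$$\PP(s\zeta+G>v)=\E\,\overline\Phi(v-s\zeta)\leq\frac{\overline\Phi(v)}{1-s^2m^2}\leq\frac{\overline\Phi(v)}{1-\delta^2},$$
which is \eqref{eq:cramer}.
\end{proof}

\end{document}
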